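# WHEN CAN DATASET COMPOSITION CHANGE THE SLOPE OF A LEARNING CURVE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Forecasts of model performance on a mixture of data sources often assume that the mixture weights $q$ move the intercept of the log-log learning curve but not its slope. We ask which functions of $q$ can occur as the slope $\alpha(q)$. We answer this, up to a null set of mixtures, for one-pass SGD in infinite-dimensional linear regression with arbitrary, noncommuting source covariances. Suppose the learning rate is tuned and the test distribution covers every source. Then either $\alpha$ is a constant below $2/3$, or $\alpha/(1-\alpha)-2$ agrees almost everywhere with a nonnegative plurisuperharmonic function on an explicit domain of complex mixtures. Conversely, every such function is realized by Gaussian sources with nearly diagonal covariances. For a fixed learning-rate exponent and an arbitrary test distribution we give a second classification, which has no threshold. For two sources we obtain an integral formula for all possible slopes, and a sharp bound on the slope at untried mixtures.

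## 1 INTRODUCTION

A data mixture is usually chosen by comparing small training runs and is then used at a much larger scale. If all mixtures have learning curves of the same order, a poor choice costs a constant factor in loss. If their slopes differ, the cost grows as a power of the dataset size.

Our starting point is the multi-source scaling law of Anonymous (see also Hashimoto, 2021). Following Hestness et al. (2017) and Kaplan et al. (2020), that work models the excess loss after training on $n$ samples from the mixture $q$ as

$$\log L(n,q)\approx-\alpha(q)\log n+\log C(q). \tag{1}$$

It observes that $\alpha(q)$ appears to be constant, and supports this with parametric and fixed-bin models in which the variance is of order $1/n$. It then asks for the right functional form of $C(q)$, and proposes sums of terms $1/(\lambda\cdot q)$ with $\lambda\ge0$.

We ask the same question about the other term in (1): what is the functional form of $\alpha(q)$? We study it for one-pass SGD on a linear model, a standard setting for the theory of scaling laws. The slope need not be constant there, and it is also far from arbitrary. The constraint on it appears when the weights are allowed to be complex. The relevant domain $\Omega$ is the set of complex mixtures at which no term $1/(\lambda\cdot q)$ has a pole, and the possible slopes correspond to the nonnegative plurisuperharmonic functions on $\Omega$.

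This has concrete consequences when the test distribution covers every source. A slope below $2/3$ at one mixture fixes the slope at all mixtures. A slope of exactly $2/3$ at one mixture fixes it at almost all mixtures. With two sources, a slope of at least $0.8$ whenever $q_1\ge1/2$ forces a slope of at least $8/11$ at $q_1=0.2$, and this bound is attained.

**Related work** The closest results concern linear models of data mixing. Dai & Zheng (2026) analyze SGD with simultaneously diagonalizable sources. Wu et al. (2026) determine the minimax risk over ellipsoids for general covariances, and the risk of ridge regression for commuting ones. They obtain improved exponents when the datasets grow at different polynomial rates. Medvedev et al. (2025) improve the exponent by optimizing proportions in a memorization model. We keep the regression function and the positive weights fixed as $n$ grows. In this regime, commuting sources with a covering test distribution always have constant slope. To our knowledge, the possible slopes without commutativity have not been described.

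Our reduction from SGD to gradient flow is a standard bias-variance argument (Dieuleveut & Bach, 2016; Lin et al., 2024). The constant-slope result, Theorem 3.1, is close to classical facts: low-order source conditions are preserved between equivalent operators (Heinz, 1951), and they are characterized by Tikhonov rates up to saturation (Neubauer, 1997). Our main contribution is the classification in Theorems 3.2–3.4.

Finally, subharmonicity of a growth exponent in a complex parameter is a familiar idea for Lyapunov exponents (Herman, 1983; Craig & Simon, 1983), and we borrow it for the necessary condition. For the converse we combine the Bergman kernel approximation of Demailly (1992) with Martineau–Aizenberg duality, and encode the resulting rational functions in covariance matrices.

## 2 PROBLEM STATEMENT AND A TOY EXAMPLE

There are $K\ge2$ sources $p_k$ on a separable real Hilbert space $H$, with second moments $\Sigma_k$. Weights range over the open simplex $\Delta=\{q:q_k>0,\ \sum_kq_k=1\}$. We write

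$$A(q)=\sum_kq_k\Sigma_k,\qquad S=\sum_k\Sigma_k,$$

and normalize so that $S$ is injective and $\operatorname{Tr}S\le1$. We assume $\mathbb E_{p_k}\langle v,x\rangle^4\le\kappa\langle v,\Sigma_kv\rangle^2$ for all $v$ and some $\kappa\ge1$. Centered Gaussian sources have $\kappa=3$.

The test distribution $p^*$ has a nonzero second moment $\Sigma^*\preceq CS$. It *covers* source $k$ if $\Sigma_k\preceq C\Sigma^*$, and it is *covering* if it covers all sources. Any mixture of the sources with positive weights is covering. Throughout, $c$, $C$ and the constants in $\asymp$ may depend on the problem and on $q$.

Labels are $y=f(x)+\xi$, with independent noise of mean zero and variance one. The regression function $f$ is a limit of linear functions in $L^2(p^*+\sum_kp_k)$. Given i.i.d. samples from $\sum_kq_kp_k$, the learner runs

$$\theta_0=0,\qquad \theta_i=\theta_{i-1}+\gamma\,(y_i-\langle\theta_{i-1},x_i\rangle)\,x_i .$$

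Its excess loss is $L_\gamma(n,q)=\mathbb E\|\langle\theta_n,\cdot\rangle-f\|^2_{L^2(p^*)}$. With $\gamma_0=1/(2\kappa)$, the tuned loss and its slope are

$$L(n,q)=\inf_{1/n\le\gamma\le\gamma_0}L_\gamma(n,q),\qquad \alpha(q)=\liminf_{n\to\infty}\frac{-\log L(n,q)}{\log n}.$$

For $0<\beta<1$, we define $\alpha_\beta(q)$ in the same way using the prescribed learning rate $\gamma=n^{-\beta}$. An exponent is *exact* if its lower limit is a limit.

**Linear toy data:** Take two Gaussian sources and test on their uniform mixture. Let $f=\langle\theta^*,\cdot\rangle$, and let $H$ be a direct sum of planes indexed by $m\ge2$. On the $m$-th plane put $\epsilon=e^{-m}$ and

$$\Sigma_1=\frac1{4m^2}\begin{bmatrix}1&\sqrt\epsilon/2\\ \sqrt\epsilon/2&\epsilon\end{bmatrix},\qquad \Sigma_2=\frac1{4m^2}\begin{bmatrix}1&-\sqrt\epsilon/2\\ -\sqrt\epsilon/2&\epsilon\end{bmatrix},\qquad \theta^*=\begin{bmatrix}e^{-\sqrt m}\\0\end{bmatrix}.$$

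The sources have the same spectrum and satisfy $\Sigma_1/3\preceq\Sigma_2\preceq3\Sigma_1$. Nevertheless,

$$\alpha(q)=1\ \text{ if }q_1=q_2,\qquad \alpha(q)=2/3\ \text{ otherwise}. \tag{2}$$

At the uniform mixture the off-diagonal entries cancel, and $\theta^*$ lies along directions that are learned quickly. At any other mixture the eigenvectors rotate slightly, and part of $\theta^*$ falls on directions that are learned slowly. We verify (2) in the appendix.

## 3 METHOD AND THEORY

We first separate the effect of the mixture from sampling noise. For $f=\langle\theta^*,\cdot\rangle$, the test loss of population gradient flow at time $t$ is

$$B(t,q)=\|(\Sigma^*)^{1/2}e^{-tA(q)}\theta^*\|^2 .$$

This extends by continuity to all admissible $f$. Let $s(q)=\liminf_{t\to\infty}-\log B(t,q)/\log t\in[0,\infty]$.

**Proposition 3.1.** *For every $q\in\Delta$:*

*(a) $L_\gamma(n,q)\asymp B(n\gamma,q)+\gamma$, uniformly over $n$ and $1/n\le\gamma\le\gamma_0$.*

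*(b) $\alpha_\beta(q)=\min\{\beta,(1-\beta)s(q)\}$.*

*(c) If the test distribution is covering, then $\alpha(q)=s(q)/(1+s(q))$.*

*In (b) and (c), the slope is exact whenever $s(q)$ is.*

Here $s=\infty$ corresponds to $\alpha=1$. Proofs are collected in the appendix. Sections 3.1 and 3.2 treat covering test distributions, and Section 3.3 treats the general case.

### 3.1 Small slopes are constant

If the $\Sigma_k$ commute, changing $q$ rescales the eigenvalues of $A(q)$ by bounded factors and fixes the eigenvectors. For a covering test distribution, $s$ is then constant. The toy example shows that this can fail without commutativity, but it cannot fail for small slopes.

**Theorem 3.1.** *Let the test distribution be covering. If $\alpha(q_0)<2/3$ for one $q_0\in\Delta$, then $\alpha$ is constant on $\Delta$. If $L(n,q_0)\asymp n^{-\alpha_0}$ with $0<\alpha_0<2/3$, then $L(n,q)\asymp n^{-\alpha_0}$ for every $q\in\Delta$.*

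By (2), the strict inequality in the first statement is needed.

### 3.2 All other slopes

Let $\mathbb H=\{z\in\mathbb C^K:\sum_kz_k=1\}$, and define the domain of complex mixtures

$$\Omega=\{z\in\mathbb H:\ \lambda\cdot z\ne0\text{ for all }\lambda\in\overline\Delta\}.$$

Equivalently, $z_1,\dots,z_K$ lie in a common open half-plane bounded by a line through $0$. This open set contains $\Delta$ and is star-shaped about the uniform mixture.

A function $u:\Omega\to[0,\infty]$ is *plurisuperharmonic* if it is lower semicontinuous and, for every closed complex affine disc in $\Omega$, its value at the center is at least its average over the boundary circle. We allow $u\equiv\infty$. The negative of such a function is plurisubharmonic (psh). A set is *pluripolar* if some psh function on the ambient complex space, not identically $-\infty$, equals $-\infty$ on it. A pluripolar subset of $\mathbb H$ meets $\Delta$ in a Lebesgue null set.

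**Theorem 3.2.** *Let the test distribution be covering, and suppose $\alpha(q_0)\ge2/3$ for one $q_0\in\Delta$. Then there is a plurisuperharmonic $u:\Omega\to[0,\infty]$ such that*

$$\frac{\alpha(q)}{1-\alpha(q)}\ \ge\ 2+u(q)\qquad\text{for all }q\in\Delta,$$

*with equality outside a pluripolar set.*

If $\alpha(q_0)=2/3$, then $u(q_0)=0$. The minimum principle gives $u\equiv0$, so $\alpha=2/3$ almost everywhere. The toy example is of this kind, and shows that the exceptional set cannot be dropped.

Every function permitted by Theorem 3.2 occurs.

**Theorem 3.3.** *Let $u:\Omega\to[0,\infty]$ be plurisuperharmonic and let $0<\eta\le1/2$. There are $K$ centered Gaussian sources and a function $f=\langle\theta^*,\cdot\rangle$ with $\theta^*\in H$ such that, for every covering test distribution, the slope is exact and*

$$\frac{\alpha(q)}{1-\alpha(q)}=2+u(q)\qquad\text{for all }q\in\Delta .$$

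*Moreover, $(1-\eta)D_k\preceq\Sigma_k\preceq(1+\eta)D_k$ for operators $D_k$ that are diagonal in a common orthonormal basis.*

Thus approximate simultaneous diagonalizability, in this relative sense, does not restrict the slope at all.

The construction extends the toy example. Each block has many fast directions and one slow direction. The component of $\theta^*$ along the slow eigenvector is, up to scale and a small shift in $q$, a rational function $\sum_i\chi_i/(\lambda_i\cdot q)$ with signed coefficients. We choose these functions so that their squares at level $m$ sum to $e^{-mu(q)+o(m)}$. The difficulty is to achieve this exponential cancellation with subexponential coefficients and dimension, since any exponential overhead would change the slope.

### 3.3 Other test distributions

Models are often evaluated on one domain. In that case $B(t,q)$ need not be comparable to a decreasing function of $t$, and we work with a prescribed learning rate. The slope itself is now plurisuperharmonic, and it can vary at any level.

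**Theorem 3.4.** *Fix $0<\beta<1$. For every problem there is a plurisuperharmonic $u:\Omega\to[0,\beta]$ such that $\alpha_\beta\ge u$ on $\Delta$, with equality outside a pluripolar set. Conversely, every such $u$ is the exact slope $\alpha_\beta$, on all of $\Delta$, of a problem with centered Gaussian sources and test distribution.*

For $\beta\le2/3$, a varying slope requires two sources that the test distribution does not cover.

**Proposition 3.2.** *Let $0<\beta\le2/3$.*

*(a) If the test distribution covers all but at most one source, then $\alpha_\beta$ is constant on $\Delta$.*

*(b) Let $u$ be as in Theorem 3.4 with $K=2$. There is a Gaussian problem with three sources and $p^*=p_3$ for which $\alpha_\beta(q)=u\big(\tfrac{q_1}{q_1+q_2},\tfrac{q_2}{q_1+q_2}\big)$ for all $q$.*

At these learning rates, the weight of a single auxiliary source cannot change the slope on the target domain. The ratio between two auxiliary sources can.

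## 4 WORKED CASE: TWO SOURCES

For $K=2$, the classification can be stated without complex variables. We return to the tuned learner and a covering test distribution, and put $w=\sqrt{q_1/q_2}$.

**Corollary 4.1.** *Either $\alpha$ is a constant below $2/3$, or for almost every $q$,*

$$\frac{\alpha(q)}{1-\alpha(q)}=2+aw+\frac bw+\int_0^\infty\log\left|\frac{w+y}{w-y}\right|d\mu(y), \tag{3}$$

*where $a,b\ge0$ and $\mu$ is a positive Radon measure on $(0,\infty)$. Conversely, for every such $a,b,\mu$, some Gaussian problem satisfies (3) at every $q$.*

The classification also says how much good slopes at some mixtures guarantee at others.

**Corollary 4.2.** *Suppose $\alpha(q)\ge\alpha_0$ whenever $q_1\ge1/2$, where $2/3<\alpha_0<1$. Then for every $q$ with $q_1<1/2$,*

$$\frac{\alpha(q)}{1-\alpha(q)}\ \ge\ 2+\Big(\frac{\alpha_0}{1-\alpha_0}-2\Big)\,\frac2\pi\arcsin\sqrt{\frac{q_1}{q_2}} .$$

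*One problem satisfying the hypothesis attains equality at all these $q$.*

Taking $\alpha_0=0.8$ and $q_1=0.2$ gives the value $8/11$ from the introduction. As another example, $\alpha/(1-\alpha)=2+(q_1/q_2)^p$ is possible if and only if $|p|\le1/2$. For those $p$, apply Theorem 3.3 to $u=\operatorname{Re}(z_1/z_2)^p$. For $p>1/2$, Corollary 4.2 would be violated as $q_1\to0$, and the case $p<-1/2$ is symmetric.

## 5 DISCUSSION

We have determined, up to a null set of mixtures, how the slope of a learning curve can depend on dataset composition for SGD in linear regression. The exponents reported by Hestness et al. (2017) and Kaplan et al. (2020) are below $2/3$. In that range our model supports the constant-slope hypothesis when the test distribution covers the sources. It does not support the hypothesis in general for one target domain with several auxiliary sources.

The results are asymptotic, and our constructions say nothing about how often varying slopes arise in real data. The value $2/3$ comes from balancing the gradient-flow threshold $s=2$ against the variance of constant-step SGD, so other learners may have other thresholds. We have not characterized the values taken on the exceptional set. We also do not know whether a similar constraint holds for models that learn their features.

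## REFERENCES

M. Andersson, M. Passare, and R. Sigurdsson. *Complex Convexity and Analytic Functionals*. Birkhäuser, 2004.

Anonymous. Predicting the impact of dataset composition on model performance. Manuscript.

E. Bedford and B. A. Taylor. A new capacity for plurisubharmonic functions. *Acta Mathematica*, 149:1–40, 1982.

W. Craig and B. Simon. Subharmonicity of the Lyaponov index. *Duke Mathematical Journal*, 50:551–560, 1983.

R. Dai and S. Zheng. Explaining data mixing scaling laws. *arXiv:2606.08167*, 2026.

J.-P. Demailly. Regularization of closed positive currents and intersection theory. *Journal of Algebraic Geometry*, 1:361–409, 1992.

A. Dieuleveut and F. Bach. Nonparametric stochastic approximation with large step-sizes. *Annals of Statistics*, 44:1363–1399, 2016.

T. Hashimoto. Model performance scaling with multiple data sources. In *International Conference on Machine Learning (ICML)*, pp. 4107–4116, 2021.

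E. Heinz. Beiträge zur Störungstheorie der Spektralzerlegung. *Mathematische Annalen*, 123:415–438, 1951.

M. Herman. Une méthode pour minorer les exposants de Lyapounov et quelques exemples montrant le caractère local d'un théorème d'Arnold et de Moser sur le tore de dimension 2. *Commentarii Mathematici Helvetici*, 58:453–502, 1983.

J. Hestness et al. Deep learning scaling is predictable, empirically. *arXiv:1712.00409*, 2017.

J. Kaplan et al. Scaling laws for neural language models. *arXiv:2001.08361*, 2020.

C. O. Kiselman. The partial Legendre transformation for plurisubharmonic functions. *Inventiones Mathematicae*, 49:137–148, 1978.

M. Klimek. *Pluripotential Theory*. Oxford University Press, 1991.

L. Lin, J. Wu, S. Kakade, P. Bartlett, and J. Lee. Scaling laws in linear regression: Compute, parameters, and data. In *Advances in Neural Information Processing Systems (NeurIPS)*, 2024.

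M. Medvedev, K. Lyu, Z. Li, and N. Srebro. Shift is good: Mismatched data mixing improves test performance. arXiv preprint, 2025.

A. Neubauer. On converse and saturation results for Tikhonov regularization of linear ill-posed problems. *SIAM Journal on Numerical Analysis*, 34:517–527, 1997.

T. Ohsawa and K. Takegoshi. On the extension of $L^2$ holomorphic functions. *Mathematische Zeitschrift*, 195:197–204, 1987.

T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

D. Wu, L. Chen, T. Misiakiewicz, and M. Mondelli. When do data mixtures improve scaling laws? Insights from high-dimensional regression. *arXiv:2609.38011*, 2026.

## A APPENDIX

**Notation.** There are unique bounded operators $W_k,W_*\succeq0$ with $\Sigma_k=S^{1/2}W_kS^{1/2}$ and $\Sigma^*=S^{1/2}W_*S^{1/2}$, and they satisfy $\sum_kW_k=I$. Source $k$ is covered exactly when $W_k\preceq CW_*$. On the complexification of $H$, put

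$$W(z)=\sum_kz_kW_k,\qquad T(z)=SW(z).$$

Then $T(q)S^{1/2}=S^{1/2}A(q)$. The map $\langle\theta,\cdot\rangle\mapsto S^{1/2}\theta$ extends to an isometry from the closure of the linear functions in $L^2(\sum_kp_k)$ onto $H$. If $g$ is the image of $f$, then

$$B(t,q)=\|W_*^{1/2}e^{-tT(q)}g\|^2 .$$

For $q\in\Delta$, the operator $T(q)$ is self-adjoint for the equivalent inner product $\langle\cdot,W(q)\cdot\rangle$, with spectrum in $[0,1]$. Hence $\|\phi(T(q))\|\le C\sup_{[0,1]}|\phi|$. Let $\nu_q$ be the spectral measure of $g$ in this inner product, and put

$$B_0(t,q)=\int e^{-2tx}\,d\nu_q(x).$$

This is nonincreasing in $t$, and $B\asymp B_0$ when the test distribution is covering.

### A.1 Reduction to gradient flow

**Proof of Proposition 3.1** (a) We drop $q$ from the notation. Let $r_i=g-S^{1/2}\theta_i$, and write $r_i(x)=f(x)-\langle\theta_i,x\rangle$ for the corresponding function. The conditional mean of $(r_{i-1}(x_i)+\xi_i)x_i$ given the past is $S^{1/2}Wr_{i-1}$. Let $Z_i$ be its deviation from that mean. Then $r_i=(I-\gamma T)r_{i-1}-\gamma S^{1/2}Z_i$, so

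$$r_n=(I-\gamma T)^ng-\gamma\sum_{i\le n}S^{1/2}(I-\gamma A)^{n-i}Z_i. \tag{4}$$

The $Z_i$ are martingale differences. The fourth moment assumption extends to limits of linear functions by Fatou's lemma. With Cauchy–Schwarz in each source, it gives

$$A\preceq\mathbb E[Z_i\otimes Z_i]\preceq(1+\kappa\,\mathbb E\|r_{i-1}\|^2)A .$$

Summing a geometric series gives

$$\frac\gamma2\big(I-e^{-2n\gamma A}\big)\preceq\gamma^2\sum_{j<n}A(I-\gamma A)^{2j}\preceq\gamma I .$$

Since $\operatorname{Tr}S\le1$, we obtain $\mathbb E\|r_n\|^2\le C+\gamma(1+\kappa\max_{i<n}\mathbb E\|r_i\|^2)$. As $\gamma\kappa\le1/2$, induction bounds $\mathbb E\|r_n\|^2$ uniformly in $n$ and $\gamma$.

For $n\gamma\ge1$, the martingale in (4) therefore contributes between $\frac\gamma2\operatorname{Tr}(\Sigma^*(I-e^{-2A}))$ and $C\gamma$ to $L_\gamma=\mathbb E\|W_*^{1/2}r_n\|^2$. The trace is positive because $A$ is injective and $\Sigma^*\ne0$. Finally, $|(1-x)^n-e^{-nx}|\le1/n$ on $[0,1]$, so

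$$\|W_*^{1/2}(I-\gamma T)^ng\|=\sqrt{B(n\gamma)}+O(1/n).$$

Since $n^{-2}\le\gamma$, part (a) follows.

(b) We have $\|Te^{-tT}\|\le C/t$, so $\sqrt{B(t)}$ varies by $O(1/n)$ on $[n^{1-\beta},(n+1)^{1-\beta}]$. For large $n$ and all $t$ in this interval, (a) gives $L_{n^{-\beta}}(n)\asymp B(t)+t^{-\beta/(1-\beta)}$. Taking logarithms proves (b), including exactness.

(c) By (a), $L(n)\asymp\inf_{1\le t\le\gamma_0n}\{B_0(t)+t/n\}$. In particular $c/n\le L(n)\le C$. For $0<\alpha_0<1$ and $\sigma=\alpha_0/(1-\alpha_0)$, we claim that for large arguments

$$L(n)\lesssim n^{-\alpha_0}\iff B_0(t)\lesssim t^{-\sigma},\qquad L(n)\gtrsim n^{-\alpha_0}\iff B_0(t)\gtrsim t^{-\sigma}. \tag{5}$$

Both implications from right to left follow by balancing the two terms at $t=n^{1-\alpha_0}$. If $L(n)\lesssim n^{-\alpha_0}$, a minimizing $t$ is at most $Cn^{1-\alpha_0}$, so $B_0(Cn^{1-\alpha_0})\lesssim n^{-\alpha_0}$. If $L(n)\gtrsim n^{-\alpha_0}$, taking $t=cn^{1-\alpha_0}$ with $c$ small gives $B_0(cn^{1-\alpha_0})\gtrsim n^{-\alpha_0}$. Monotonicity extends both bounds to all large $t$. This proves (5), which implies (c) and its exactness statement. □

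### A.2 Small slopes

Let $\Pi=\{z\in\mathbb C^K:\operatorname{Re}z_k>0\text{ for all }k\}$.

**Lemma A.1.** *Uniformly for $t>0$ and for $z,z'$ in a compact subset of $\Pi$,*

$$\|e^{-tT(z)}g\|\lesssim\|(I+tT(z))^{-1}g\|\lesssim\|(I+tT(z'))^{-1}g\|\lesssim\|g\| .$$

**Proof** An operator whose numerical range is at distance $\rho>0$ from the origin has an inverse of norm at most $1/\rho$. Choose $\delta>0$ with $|\arg z_k|\le\pi/2-2\delta$ on the compact set. The numerical range of $W(z)$ lies in the convex hull of the $z_k$. So $W(z)^{-1}$ is uniformly bounded, and its numerical range lies in $\{\zeta:|\zeta|\ge c,\ |\arg\zeta|\le\pi/2-2\delta\}$.

For $|\arg\tau|\le\pi/2+\delta$, the numerical range of $W(z)^{-1}+\tau S$ is then at distance at least $c\sin\delta$ from the origin. Hence

$$G_\tau(z)=(W(z)^{-1}+\tau S)^{-1}\qquad\text{and}\qquad(I+\tau T(z))^{-1}=W(z)^{-1}G_\tau(z)$$

are uniformly bounded, which gives the third inequality. The second follows from

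$$G_t(z)=\big[I+G_t(z)\big(W(z')^{-1}-W(z)^{-1}\big)\big]G_t(z').$$

Taking $\tau=-1/\zeta$ gives $\|(\zeta-T(z))^{-1}\|\le C/|\zeta|$ for $|\arg\zeta|\ge\pi/2-\delta$. The Cauchy integral of $(1+t\zeta)e^{-t\zeta}(\zeta-T(z))^{-1}$ along the boundary of $\{|\arg\zeta|<\pi/2-\delta\}\cup\{|\zeta|<1/t\}$ now yields $\|(I+tT(z))e^{-tT(z)}\|\le C$. This gives the first inequality. □

**Proof of Theorem 3.1** Put $P(t,q)=\int(1+tx)^{-2}d\nu_q(x)\asymp\|(I+tT(q))^{-1}g\|^2$. By Lemma A.1, $P(t,q)\asymp P(t,q_0)$. For each $q$,

$$B_0(t)\le P(t)=\int_0^\infty ye^{-y}B_0(yt/2)\,dy. \tag{6}$$

For $0<\sigma<2$, it follows that $B_0(t)\lesssim t^{-\sigma}$ if and only if $P(t)\lesssim t^{-\sigma}$. So $\min\{s(q),2\}$ does not depend on $q$, and Proposition 3.1(c) gives the first claim.

By (6), $B_0\asymp t^{-\sigma}$ implies $P\asymp t^{-\sigma}$. Conversely, suppose $P\asymp t^{-\sigma}$. Then $B_0(t)\le Ct^{-\sigma}$ for all $t>0$. Splitting (6) at $y=\delta$ gives

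$$ct^{-\sigma}\le C\delta^{2-\sigma}t^{-\sigma}+B_0(\delta t/2)$$

for large $t$. Taking $\delta$ small shows that $B_0\asymp t^{-\sigma}$. The second claim now follows from (5). □

### A.3 The necessary condition

We use two published results. The constant $-\infty$ counts as psh.

**(F1)** (Bedford & Taylor, 1982; see Klimek, 1991.) Let $v_j$ be psh and locally uniformly bounded above on a domain, and let $v=\limsup_jv_j$. Then the upper semicontinuous regularization $v^*$ is psh, and $\{v<v^*\}$ is pluripolar.

**(F2)** (Kiselman, 1978.) Let $D\subset\mathbb C^r\times\mathbb C$ be a pseudoconvex open set whose nonempty fibers over $\mathbb C^r$ are horizontal strips. If $\psi(z,\zeta)$ is psh on $D$ and independent of $\operatorname{Re}\zeta$, then $\inf_\zeta\psi(z,\zeta)$ is psh on the projection of $D$.

**Lemma A.2.** *For every problem there is a plurisuperharmonic $U:\Omega\to[0,\infty]$ such that $s\ge U$ on $\Delta$, with equality outside a pluripolar subset of $\mathbb H$. If the test distribution is covering and $s(q_0)\ge2$ for some $q_0$, then $U\ge2$ on $\Omega$.*

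**Proof** For $z\in\Pi$, let

$$v_j(z)=\frac1j\log\max_{e^j\le t\le e^{j+1}}\|W_*^{1/2}e^{-tT(z)}g\|^2 .$$

The log-norm of a holomorphic Hilbert-valued map is psh, and the maximum above is continuous in $z$. So $v_j$ is psh. By Lemma A.1, $v_j\le C/j$ locally uniformly. Thus

$$v(z):=\limsup_jv_j(z)=\limsup_{t\to\infty}\frac{\log\|W_*^{1/2}e^{-tT(z)}g\|^2}{\log t}\le0,$$

and $v=-s$ on $\Delta$. Under the additional hypothesis, (6) gives $P(t,q_0)\le t^{-2+o(1)}$, and Lemma A.1 gives $v\le-2$ throughout $\Pi$.

Rescaling time shows that $v(\rho z)=v(z)$ for $\rho>0$. Since $g$ and all the operators are real, $v(\bar z)=v(z)$. The function $v^*$ inherits these bounds and symmetries, and it is psh by (F1).

To pass from $\Pi$ to $\Omega$, consider

$$D=\{(z,\zeta)\in\mathbb H\times\mathbb C:\ |\operatorname{Im}\zeta|<\pi/2,\ e^\zeta z\in\Pi\}.$$

This set is pseudoconvex, being the preimage of a convex open set under an entire map. Its fiber over $z$ is given by the inequalities $\operatorname{Re}z_k>\tan(\operatorname{Im}\zeta)\operatorname{Im}z_k$, so it is a horizontal strip. The fiber is nonempty exactly when $z\in\Omega$, because a half-plane through $0$ that contains all the $z_k$ also contains their sum $1$. By (F2),

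$$U(z)=-\inf_\zeta v^*(e^\zeta z)$$

is plurisuperharmonic on $\Omega$. It satisfies the claimed lower bounds.

For $q\in\Delta$, the function $\phi\mapsto v^*(e^{i\phi}q)$ on $(-\pi/2,\pi/2)$ is even. It is also convex or identically $-\infty$, since $v^*(e^\zeta q)$ is subharmonic and independent of $\operatorname{Re}\zeta$. Its infimum is therefore attained at $0$, so $U(q)=-v^*(q)\le s(q)$.

Let $E\subset\Delta$ be the set where this inequality is strict. By (F1) and dilation invariance, some psh $\psi\not\equiv-\infty$ on $\mathbb C^K$ equals $-\infty$ on every ray $(0,\infty)q$ with $q\in E$. A ray is not polar in $\mathbb C$, so $\psi=-\infty$ on each complex line $\mathbb Cq$. Choose $z^0$ with $\psi(z^0)>-\infty$ and $\zeta_0=\sum_kz^0_k\ne0$. Then $z\mapsto\psi(\zeta_0z)$ is not identically $-\infty$ on $\mathbb H$ and equals $-\infty$ on $E$. □

**Proof of Theorem 3.2** By Proposition 3.1(c), $s=\alpha/(1-\alpha)$ and $s(q_0)\ge2$. Take $u=U-2$ in Lemma A.2. □

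### A.4 The construction

We write $\mathcal O$ for spaces of holomorphic functions and use three more published results.

**(F3)** (Martineau–Aizenberg duality; see Andersson et al., 2004.) Let $E\subset\mathbb C^r$ be compact and convex with $0\in E$, and let $E^*=\{\zeta:1+\zeta\cdot\xi\ne0\text{ for all }\xi\in E\}$. The map sending $\tau$ to the function $\zeta\mapsto\tau\big(\xi\mapsto(1+\zeta\cdot\xi)^{-1}\big)$ is a topological isomorphism from the strong dual of $\mathcal O(E)$ onto $\mathcal O(E^*)$.

**(F4)** (Bernstein–Walsh inequality for a real convex body; see Klimek, 1991.) For every $\delta>0$ there is a neighborhood $V_\delta$ of $\overline\Delta$ in $\mathbb H$ such that $\sup_{V_\delta}|Q|\le e^{\delta\deg Q}\sup_{\overline\Delta}|Q|$ for all polynomials $Q$.

**(F5)** (Ohsawa & Takegoshi, 1987.) For every bounded pseudoconvex domain $D$ there is $c>0$ with the following property. If $\varphi$ is psh on $D$ and $\varphi(z)>-\infty$, then some $F\in\mathcal O(D)$ has $\int_D|F|^2e^{-\varphi}\le1$ and $|F(z)|^2\ge ce^{\varphi(z)}$.

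**Lemma A.3.** *Let $\mathcal F\subset\mathcal O(\Omega)$ be locally uniformly bounded. For each $N>K$ there are $M\le(N+1)^K$ points $\lambda_i\in\Delta$ with entries at least $1/N$, and continuous linear functionals $\chi_i$ on $\mathcal O(\Omega)$, such that*

$$R_NF(z)=\sum_{i\le M}\frac{\chi_i(F)}{\lambda_i\cdot z}$$

*satisfies the following, uniformly over $F\in\mathcal F$:*

*(i) $\sum_i|\chi_i(F)|\le e^{o(N)}$.*

*(ii) On each compact subset of $\Delta$, $|F-R_NF|\le Ce^{-cN}$.*

**Proof** For $\lambda,z\in\mathbb H$ we have $K\lambda\cdot z=1+K(\lambda-\mathbf 1/K)\cdot(z-\mathbf 1/K)$. So (F3), applied to the centered simplex, gives

$$F(z)=\tau_F\big(\lambda\mapsto1/(\lambda\cdot z)\big),$$

with $\tau_F$ linear and continuous in $F$. Since $\mathcal F$ is bounded, for each neighborhood $V$ of $\overline\Delta$ we have $|\tau_F(Q)|\le C_V\sup_V|Q|$ for all $F\in\mathcal F$ and $Q\in\mathcal O(V)$.

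The set $\Delta_N=\{\lambda\in\Delta:\min_k\lambda_k\ge1/N\}$ is the image of $\overline\Delta$ under an affine map $\Phi_N$ that tends to the identity. Fix a neighborhood $V$ of $\overline\Delta$ that is relatively compact in $V_\delta$. For large $N$ we have $V\subset\Phi_N(V_\delta)$, so (F4) gives

$$|\tau_F(Q)|\le C_\delta\,e^{\delta\deg Q}\sup_{\Delta_N}|Q| \tag{7}$$

for all polynomials $Q$.

Let $M$ be the dimension of the space of polynomials of degree at most $N$ on $\mathbb H$. Choose $\lambda_1,\dots,\lambda_M\in\Delta_N$ to maximize the modulus of the interpolation determinant for this space. By maximality, the Lagrange polynomials satisfy $|\ell_i|\le1$ on $\Delta_N$. Put $\chi_i(F)=\tau_F(\ell_i)$. Since $\delta$ is arbitrary, (7) gives (i).

For $q$ in a compact subset of $\Delta$, we have $0\le1-\lambda\cdot q\le\rho<1$ on $\overline\Delta$. Choose $\delta$ with $e^\delta\rho<1$. The series $1/(\lambda\cdot q)=\sum_j(1-\lambda\cdot q)^j$ then converges uniformly on $V_\delta$. The functionals $\tau_F$ and $Q\mapsto\sum_i\chi_i(F)Q(\lambda_i)$ agree on its terms of degree at most $N$. On the remaining tail they are bounded by $C(e^\delta\rho)^N$ and $e^{o(N)}\rho^N$ respectively. This proves (ii). □

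**Lemma A.4.** *Let $u:\Omega\to[0,\infty]$ be plurisuperharmonic. For all large $m$ there are $M_m\le m^{O(1)}$ points $\lambda_{m,i}\in\Delta$ with entries at least $m^{-2}$, and $2M_m$ vectors $\chi^{m,l}\in\mathbb R^{M_m}$ of norm at most $e^{-\sqrt m}$, with the following property. Put $R_{m,l}(z)=\sum_i\chi_i^{m,l}/(\lambda_{m,i}\cdot z)$. For every $q\in\Delta$ and all choices of $h_{m,l}\in[0,e^{-m}]$,*

$$\lim_{m\to\infty}\ \frac1m\log\sum_lR_{m,l}(q-h_{m,l}\mathbf 1)^2=-u(q). \tag{8}$$

**Proof** If $u\equiv\infty$, take all the vectors to be zero. Assume otherwise.

*Holomorphic functions.* The domain $\Omega$ is pseudoconvex, since each boundary point lies on a complex hyperplane that misses $\Omega$. No coordinate of a point of $\Omega$ lies in $(-\infty,0]$. Hence $z\mapsto\big((\sqrt{z_k}-1)/(\sqrt{z_k}+1)\big)_{k<K}$ maps $\Omega$ biholomorphically onto a bounded domain. Let $\omega$ be the pullback of Lebesgue measure. Following Demailly (1992), define

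$$\mathcal A_m=\Big\{F\in\mathcal O(\Omega):\|F\|_m^2=\int|F|^2e^{mu}\,d\omega<\infty\Big\},\qquad \mathcal K_m(q)=\sup_{\|F\|_m\le1}|F(q)|^2 .$$

Since $u\ge0$, the mean value inequality shows that the union $\mathcal F$ of the unit balls of these Hilbert spaces is locally uniformly bounded.

Fix $q$ and a real number $\sigma<u(q)$. By lower semicontinuity, $u>\sigma$ near $q$. The mean value and Cauchy inequalities give, on a smaller neighborhood that does not depend on $m$,

$$|F|+|\nabla F|\le Ce^{-m\sigma/2}\qquad\text{whenever }\|F\|_m\le1. \tag{9}$$

By (F5), $\mathcal K_m(q)\ge ce^{-mu(q)}$. Together these bounds give $m^{-1}\log\mathcal K_m(q)\to-u(q)$.

*Rational functions.* Apply Lemma A.3 to $\mathcal F$, and let $\Lambda(N)=e^{o(N)}\ge1$ be the bound in (i). Choose $N_m\le m^2$ with $N_m/m\to\infty$ so slowly that $\Lambda(N_m)=e^{o(m)}$. We use the $M_m$ points and functionals for $N=N_m$.

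The common kernel of the $\chi_i$ in $\mathcal A_m$ has codimension at most $M_m$. Let $F_{m,1},\dots,F_{m,M_m}$ be an orthonormal basis of its orthogonal complement, padded with zeros if necessary. By (ii), a unit vector in the kernel has $|F(q)|\le Ce^{-cN_m}$. Hence

$$\sum_j|F_{m,j}(q)|^2=\mathcal K_m(q)+O(e^{-2cN_m}).$$

Let the $\chi^{m,l}$ be the real and imaginary parts of the vectors $(\chi_i(F_{m,j}))_i$.

*Shifts.* For $0\le h\le e^{-m}$ and large $m$, the point $q'=(q-h\mathbf 1)/(1-Kh)$ lies in $\Delta$ within $O(e^{-m})$ of $q$. By (ii) and (9), whenever $\|F\|_m\le1$,

$$(1-Kh)\,R_{N_m}F(q-h\mathbf 1)=R_{N_m}F(q')=F(q)+O\big(e^{-m-m\sigma/2}+e^{-cN_m}\big).$$

Taking real and imaginary parts and then Euclidean norms, we obtain

$$\Big(\sum_lR_{m,l}(q-h_{m,l}\mathbf 1)^2\Big)^{1/2}=(1+o(1))\sqrt{\mathcal K_m(q)}+O\Big(\sqrt{M_m}\,\big(e^{-m-m\sigma/2}+e^{-cN_m}\big)\Big).$$

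If $u(q)<\infty$, choose $\sigma>u(q)-1$, which makes the error negligible relative to $\sqrt{\mathcal K_m(q)}$. If $u(q)=\infty$, let $\sigma\to\infty$. In both cases (8) holds.

Finally, multiply every $\chi^{m,l}$ by $e^{-\sqrt m}/\Lambda(N_m)=e^{o(m)}$. This gives the norm bound and preserves (8). □

**Lemma A.5.** *Let $\pi_m\ge0$ be summable with $-m^{-1}\log\pi_m\to\sigma\in[0,\infty]$, and let $\rho_m=e^{-m+o(m)}$. Then, as $t\to\infty$,*

$$-\frac1{\log t}\log\sum_m\pi_me^{-t\rho_m}\to\sigma .$$

**Proof** Fix $0<\delta<1$. If $\sigma<\infty$, the term with $m=\lceil(1+\delta)\log t\rceil$ equals $t^{-(1+\delta)\sigma+o(1)}$, which bounds the sum from below.

For $m\le(1-\delta)\log t$ we have $t\rho_m\ge ct^{\delta/2}$, so these terms sum to $O(e^{-ct^{\delta/2}})$. The other terms sum to $O(t^{-(1-\delta)\sigma'})$ for every $0<\sigma'<\sigma$, and to $O(1)$ if $\sigma=0$. Let $\delta\to0$ and $\sigma'\to\sigma$. □

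**Proof of Theorem 3.3** Take the data of Lemma A.4 for $m\ge m_0\ge3$, so that $e^{-m}\le m^{-2}/2$. Let $H$ be the direct sum of blocks $\mathbb R^{M_m}\oplus\mathbb R$, one for each pair $(m,l)$. Within a block we drop the indices and put

$$\epsilon=e^{-m},\qquad a=\frac1{8Km^2M^2},\qquad b=\frac{\eta}{m^2\sqrt M},$$

$$\Sigma_k=a\begin{bmatrix}\operatorname{diag}(\lambda_{1k},\dots,\lambda_{Mk})&b\sqrt\epsilon\,\mathbf 1\\ b\sqrt\epsilon\,\mathbf 1^\top&\epsilon\end{bmatrix},\qquad\theta^*=\begin{bmatrix}\chi\\0\end{bmatrix}.$$

Let $D_k$ be the diagonal part of $\Sigma_k$. Then

$$\|D_k^{-1/2}(\Sigma_k-D_k)D_k^{-1/2}\|=b\Big(\sum_i\lambda_{ik}^{-1}\Big)^{1/2}\le\eta .$$

This gives the stated comparison with $D_k$, and shows that each block is positive definite. Also $\operatorname{Tr}S\le\sum_{m\ge3}1/(2m^2)<1/4$ and $\|\theta^*\|^2\le\sum_m2M_me^{-2\sqrt m}<\infty$. So the Gaussians $N(0,\Sigma_k)$ define an admissible problem.

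Fix $q\in\Delta$. On a block, $A(q)/a$ has the same form as $\Sigma_k/a$, with upper diagonal entries $\lambda_i\cdot q\ge m^{-2}$. Comparison with its diagonal shows that its smallest eigenvalue $h$ lies in $[\epsilon/2,\epsilon]$. By interlacing, its other eigenvalues are at least $m^{-2}$. An eigenvector for $h$ is

$$v=\Big(\Big(\frac{-b\sqrt\epsilon}{\lambda_i\cdot q-h}\Big)_{i\le M},\ 1\Big).$$

Put $v_0=(0,1)$. Since $\lambda_i\cdot q-h=\lambda_i\cdot(q-h\mathbf 1)\ge m^{-2}/2$, we have

$$\|v-v_0\|\le\sqrt\epsilon,\qquad1\le\|v\|^2\le2,\qquad\langle(\chi,0),v\rangle=-b\sqrt\epsilon\,R(q-h\mathbf 1). \tag{10}$$

Now expand $B_0(t,q)=\langle\theta^*,A(q)e^{-2tA(q)}\theta^*\rangle$ in eigenvectors. Those other than the vectors $v$ contribute at most

$$\sum_m2M_m\,e^{-2\sqrt m}\,e^{-2ta_m/m^2}=O(t^{-p})\qquad\text{for every }p>0. \tag{11}$$

Here we used $e^{-x}\le C_px^{-p}$ and the polynomial growth of $M_m$ and $1/a_m$.

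The eigenvector $v$ contributes $ah\,e^{-2tah}\,b^2\epsilon\,R(q-h\mathbf 1)^2/\|v\|^2$. Summed over $l$, this lies between $\frac14\pi_me^{-2ta_m\epsilon_m}$ and $\pi_me^{-ta_m\epsilon_m}$, where

$$\pi_m=a_m^2b_m^2\epsilon_m^2\sum_lR_{m,l}(q-h_{m,l}\mathbf 1)^2 .$$

By (8), $-m^{-1}\log\pi_m\to2+u(q)$. Lemma A.5 and (11) show that $s(q)=2+u(q)$ and that it is exact. Proposition 3.1(c) completes the proof. □

**Proof of (2)** Put $\rho=(q_1-q_2)/2$. On the $m$-th plane, $4m^2A(q)$ has one eigenvalue at least $1$. The other is some $h\in[\epsilon/2,\epsilon]$, with eigenvector $(-\rho\sqrt\epsilon/(1-h),1)$. As in (11), the large eigenvalues contribute $O(t^{-p})$ to $B_0$ for every $p$. The small ones have weights $\pi_m\asymp\rho^2m^{-2}e^{-2\sqrt m}e^{-2m}$. By Lemma A.5, $s=2$ if $\rho\ne0$ and $s=\infty$ if $\rho=0$. □

### A.5 Other test distributions

**Proof of Theorem 3.4** For the first claim take $u=\min\{\beta,(1-\beta)U\}$, with $U$ from Lemma A.2. This is plurisuperharmonic, and Proposition 3.1(b) applies.

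For the converse, build the sources of Theorem 3.3 from the function $u/(1-\beta)$. On each block, now take

$$\theta^*=\epsilon^{-1/2}v_0,\qquad\Sigma^*=a\,(\chi,0)\otimes(\chi,0).$$

The blocks $S^{1/2}\theta^*$ have squared norm $Ka$, which is summable. They therefore define $g\in H$ and an admissible $f$. Since $S\succeq\frac a2\operatorname{diag}(1,\dots,1,K\epsilon)$ on each block, we have $\Sigma^*\preceq2S$. Also $\Sigma^*\neq0$ by (8), because $u$ is finite.

By (10), $\sqrt{B(t,q)}$ is the $\ell^2$ norm, over all blocks, of

$$\sqrt{a/\epsilon}\;\langle(\chi,0),e^{-tA(q)}v_0\rangle=-\frac{\sqrt a\,b\,R(q-h\mathbf 1)}{\|v\|^2}\,e^{-tah}+\mathrm{rem}.$$

The component of $v_0$ orthogonal to $v$ has norm at most $\sqrt\epsilon$, so $|\mathrm{rem}|\le e^{-\sqrt m}e^{-ta/m^2}$. By (11), the $\ell^2$ norm of the remainders decays faster than every power of $t$.

The squares of the main terms at level $m$ sum to between $\frac14\pi_me^{-2ta_m\epsilon_m}$ and $\pi_me^{-ta_m\epsilon_m}$, where now

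$$\pi_m=a_mb_m^2\sum_lR_{m,l}(q-h_{m,l}\mathbf 1)^2 .$$

These weights are summable, since (10) gives $b|R(q-h\mathbf 1)|\le\|\chi\|$. By (8) and Lemma A.5, $s(q)=u(q)/(1-\beta)$ and it is exact. Proposition 3.1(b) gives $\alpha_\beta=u$. □

**Proof of Proposition 3.2** The formula for $B$ defines $s(q)$ for all $q\in[0,\infty)^K$ with $W(q)$ invertible, and $s$ is invariant under positive rescaling of $q$. Suppose two such vectors $q,q'$ differ only in covered coordinates. For a covered source, $\|W_kx\|\le\|W_k^{1/2}x\|\le C\|W_*^{1/2}x\|$. The spectral theorem gives

$$\|e^{-tT(q')}S\|=\|e^{-tT(q')}T(q')W(q')^{-1}\|\le\frac C{1+t}.$$

Substituting these bounds in Duhamel's formula

$$e^{-tT(q')}g=e^{-tT(q)}g-\int_0^te^{-(t-y)T(q')}S\,\big(W(q')-W(q)\big)\,e^{-yT(q)}g\,dy$$

yields

$$\sqrt{B(t,q')}\le\sqrt{B(t,q)}+C\int_0^t\frac{\sqrt{B(y,q)}}{1+t-y}\,dy .$$

If $B(y,q)\le C(1+y)^{-\sigma}$ with $0<\sigma<2$, splitting the integral at $t/2$ bounds the right side by $O(t^{-\sigma/2}\log t)$. By symmetry,

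$$\min\{s(q),2\}=\min\{s(q'),2\}. \tag{12}$$

For $\beta\le2/3$ we have $2(1-\beta)\ge\beta$, so $\alpha_\beta$ depends only on $\min\{s,2\}$.

(a) Given two mixtures, rescale one so that they agree in the uncovered coordinate, if there is one. Then apply (12).

(b) Take the two-source problem constructed for Theorem 3.4 and add $p_3=p^*$. Since $\Sigma^*\preceq2(\Sigma_1+\Sigma_2)$, the total trace is still below $1$ and $W(q_1,q_2,0)$ is invertible. Source 3 is covered, so (12) applies to $(q_1,q_2,q_3)$ and $(q_1,q_2,0)$. At the second vector, $B$ is the gradient-flow loss of the two-source problem, up to a rescaling of time. □

### A.6 Two sources

For $K=2$, the map $w=\sqrt{z_1/z_2}$ sends $\Omega$ conformally onto the right half-plane and sends $\Delta$ onto $(0,\infty)$. In one variable, plurisuperharmonic means superharmonic and pluripolar means polar.

**Proof of Corollary 4.1** Let $G(w,\xi)=\log|(w+\bar\xi)/(w-\xi)|$ be the Green function of the half-plane. The function

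$$a\operatorname{Re}w+b\operatorname{Re}(1/w)+\int G(w,y)\,d\mu(y)$$

is nonnegative and superharmonic, or identically infinite. So Theorem 3.3 gives the converse claim.

For the direct claim, apply Theorems 3.1 and 3.2. The case $u\equiv\infty$ is covered by $d\mu=y\,dy$. Otherwise, the Riesz decomposition and the Herglotz representation give, for $w>0$,

$$u(w)=aw+\frac bw+\int_{t\ne0}\frac{w}{w^2+t^2}\,d\mu_1(t)+\int_{\operatorname{Re}\xi>0}G(w,\xi)\,d\mu_2(\xi),$$

with $a,b\ge0$ and positive measures $\mu_1,\mu_2$. It remains to write each kernel as a positive mixture of the functions $G(\cdot,y)$ with $y>0$.

For the first kernel, integration by parts and partial fractions give

$$\frac w{w^2+t^2}=\frac{2|t|}\pi\int_0^\infty G(w,y)\frac{y\,dy}{(y^2+t^2)^2}.$$

For the second, fix $w>0$. The function $G(w,\cdot)$ is harmonic in each of the two open quadrants. It vanishes on the imaginary axis and at infinity, and its only boundary singularity is logarithmic. It is therefore the Poisson integral of its boundary values. For nonreal $\xi$ this reads $G(w,\xi)=\int_0^\infty G(w,y)\,d\omega_\xi(y)$, where $\omega_\xi$ is harmonic measure in the quadrant containing $\xi$.

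Tonelli's theorem now gives (3). The resulting $\mu$ is locally finite, because $u$ is finite at some $w>0$ and $G(w,\cdot)$ is bounded below by a positive constant on compact subsets of $(0,\infty)$. □

**Proof of Corollary 4.2** Put $d=\alpha_0/(1-\alpha_0)-2$. The function $u$ of Theorem 3.2 satisfies $u\ge d$ on $[1,\infty)$ outside a polar set. On the half-plane slit along $[1,\infty)$, the function $h(w)=\frac2\pi\operatorname{Re}\arcsin w$ is harmonic with values in $(0,1)$. Its boundary values are $1$ on the slit and $0$ on the imaginary axis.

Thus $u-dh$ is superharmonic and bounded below on the slit domain. By lower semicontinuity of $u$, its lower limit is nonnegative at every boundary point outside a polar set. The boundary is not polar, so the extended minimum principle (Ransford, 1995) gives $u\ge dh$. Since the inequality in Theorem 3.2 holds at every mixture, the bound follows.

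Extended by $1$ on the slit, $h$ is continuous, harmonic off the slit, and maximal on it. It is therefore superharmonic on the half-plane. Theorem 3.3 with $u=dh$ gives a problem that satisfies the hypothesis and attains equality. □
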